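# Private Synthetic Data Can Preserve Almost All Information for Bayesian Decision Makers with Boundedly Many Actions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Most users want a sanitizer to output an ordinary dataset that they can take at face value. Experts want the noisy measurements, because converting them into a dataset destroys information. Lin and Kifer showed that their axioms force information to be measured by Bayesian error, and they asked how it trades off against usability.

We show that the tradeoff almost disappears if one may change the sanitizer and ignore running time. Take any $\epsilon$-differentially private sanitizer for $n$-row tables, with $\epsilon\le1$. It can be replaced by one that has the same $\epsilon$ and outputs only an $n$-row table. The replacement changes the Bayesian error by at most $\tau$, simultaneously for all priors and all $[0,1]$-valued error functions with $k$ actions. If $k$, $1/\tau$, $1/\epsilon$ and the row length are polynomial in $n$, the released table is as accurate as the maximum likelihood estimate, up to $O(1)$ rows and $\tau$ in probability. For unattributed histograms of at most $N$ records, the corresponding overhead is $O(\log^4N)$.

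No post-processing method has this guarantee. For geometric noise on suitable domains, every conversion into a dataset turns some nearly error-free test into a near coin toss. We also show that a bound on the number of actions is necessary.

**Keywords:** differential privacy; synthetic data; usability; decision theory

## 1. INTRODUCTION

A sanitizer usually produces noisy counts, which may be negative, inconsistent or out of order. A second algorithm then turns them into a legal dataset. This makes the release usable by people who know nothing about the noise, but it can only lower its value to those who do.

Lin and Kifer [18] named these two concerns *usability* and *information preservation*. On finite domains, they proved that the measures satisfying their three information axioms are exactly the expected errors of Bayesian decision makers. They also proved that no nonconstant measure of expected or worst-case face-value error satisfies the first axiom. They left open the problem of quantifying the tradeoff between the two concerns.

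We study this problem for a demanding form of usability: the entire release must be one legal dataset, and it must be accurate at face value. Publishing the noisy counts alongside it would sidestep the question, which is whether the usable product itself must be less informative.

### 1.1 Thinning Instead of Post-Processing

Post-processing reduces the number of outputs by merging them, which averages their likelihoods. One can instead discard most outputs and raise the probabilities of the rest. We call this *thinning*.

**EXAMPLE 1.1.** *A respondent holds $x\in\mathbb Z_7$. Sanitizer $\mathfrak M$ reports one of the 35 three-element subsets, and those containing $x$ are twice as likely as the others. It is $(\ln 2)$-differentially private, and any two inputs give outputs at total variation distance $1/5$.*

*To get a legal answer by post-processing, report a random member of the subset. This is correct with probability $1/5$, but the distance between two inputs falls to $1/15$.*

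*Alternatively, keep only the seven subsets $\{z,z+1,z+3\}$, with the same relative weights, and report $z$. Privacy is unchanged and the answer is again correct with probability $1/5$. Now the distance between two inputs remains $1/5$.*

This example relies on a block design (compare [21]) and concerns only pairs of inputs. We show that thinning works for arbitrary private sanitizers and for all priors at once.

### 1.2 Summary of Contributions

All domains are finite, $0<\epsilon\le1$, and error functions take values in $[0,1]$. In the first three items, the number $k$ of actions, $1/\tau$, $1/\epsilon$ and the row length are polynomial in the size of the data, which is sufficiently large.

- **Information.** Every $\epsilon$-differentially private sanitizer for tables or sorted histograms can be replaced by an $\epsilon$-differentially private sanitizer whose output is a legal dataset. The error of every Bayesian decision maker with $k$ actions changes by at most $\tau$ (Theorems 5.3 and 5.4).

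- **Usability.** Up to $\tau$ in probability, the released dataset is as accurate as the maximum likelihood estimate on every input. The overhead is $O(1)$ rows for tables and $O(\log^4N)$ records for sorted histograms.

- **Competing with any estimator.** Suppose some estimator based on the original output has error at most $R$ with probability $1-O(\epsilon\tau)$ on every input, in a pseudometric of sensitivity one. Then the release can instead be given face-value error $2R$ plus the same overhead, with probability $1-2\tau$. The factor 2 is optimal (Theorem 6.2).

- **Post-processing cannot do this.** Consider geometric noise on tables over a large universe, or on large sorted histograms with small $\epsilon$. Every conversion into a legal dataset nearly erases the difference between two inputs that were easy to distinguish (Theorem 6.1).

- **The bound on actions is needed.** Serving all decision makers with $k$ actions can require nearly $k$ distinct outputs (Theorem 6.3).

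**Open problems.** Our construction stores one codebook entry per dataset, so it is not efficient. If one-way functions exist, it cannot be made efficient in general (Section 5.4). We do not know whether there is an efficient version for sorted histograms.

### 1.3 Outline

Section 2 covers earlier work and Section 3 fixes notation. Section 4 defines the two guarantees. Section 5 gives the positive results, Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendix.

## 2. RELATED WORK

### 2.1 Consistent and synthetic outputs

Projecting accurate answers onto the legal datasets at most doubles their error in the norm used for the projection; see [3, 8] for constructions of this kind. Such a projection carries no guarantee for other uses of the data. Abowd et al. [1] showed that insisting on microdata forces a loss in per-query accuracy, and Ullman and Vadhan [26] showed that it has a computational cost. Neither result concerns what a Bayesian can infer from the release.

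For one count, the truncated geometric mechanism has legal outputs and loses nothing by truncation [11]. It is also universally optimal, a property that is unattainable for histograms [6]. We do not seek a universally optimal sanitizer. We reproduce whichever one the data owner has chosen.

### 2.2 Processing noisy histograms

Hay et al. [14] introduced the unattributed histogram problem and solved it by isotonic regression. Lin and Kifer [18] obtained better empirical accuracy with a posterior mean, and Manurangsi [20] gave tight worst-case $\ell_1$ bounds. Recent work on post-processing includes debiasing [15] and empirical Bayes methods [17].

### 2.3 Sparsification and compression

Comparing experiments through decision problems with $k$ actions is classical [25]. For two actions, reducing the number of outputs is closely related to approximating a zonoid by a zonotope [5, 24]; see [16] for general sums of norms. These bounds allow more outputs than there are datasets, and the outputs have no meaning as data.

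Private randomizers can be compressed using pseudorandomness [10] or shared randomness [19]. Their output is a seed or an index. Our random codebook is in the same spirit and resembles the likelihood encoder of [23].

We borrow several tools. Lemma A.1 applies Maurey's sampling argument [22] at many scales, as in [13]. Appendix B uses the packing inequality for differential privacy [12]. Lemma D.1 is a martingale form of bounds for communication-limited inference [2, 4], which we combine with Enflo's inequality [9].

## 3. NOTATION AND TERMINOLOGY

Let $\mathbb I$ be a set of $K\ge2$ datasets with a symmetric neighbor relation. Write $d$ for the resulting graph distance and $B(x,r)$ for its closed balls. We use two domains.

- **Tables:** $\mathbb I=U^n$ with $|U|\ge2$. Neighbors differ in one row.
- **Sorted (unattributed) histograms:** $\mathbb I=\mathbb P_N$, the nonincreasing sequences of $N$ nonnegative integers with sum at most $N$. Neighbors have $\ell_1$ distance one, and $d$ is the $\ell_1$ distance. The standard bound on integer partitions gives $\ln K=O(\sqrt N)$.

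A sanitizer $\mathfrak M$ has a countable range and outputs $\omega$ on input $x$ with probability $\mathfrak M(\omega|x)$. It is *$\epsilon$-differentially private* [7] if $\mathfrak M(\omega|x)\le e^\epsilon\mathfrak M(\omega|x')$ for all $\omega$ and all neighbors $x,x'$. Throughout, $0<\epsilon\le1$. A sanitizer is *synthetic* if its range is contained in $\mathbb I$.

*Geometric noise with parameter $\theta$* takes the value $j\in\mathbb Z$ with probability proportional to $e^{-\theta|j|}$.

## 4. MEASURING INFORMATION AND USABILITY

### 4.1 Information

**DEFINITION 4.1** (Bayesian error [18]). *For a prior $\pi$ on $\mathbb I$, a finite action set $\mathbb A$, and an error function $\mathcal E:\mathbb I\times\mathbb A\to[0,1]$, let*
$$\mathcal L(\mathfrak M)=\sum_\omega\min_{a\in\mathbb A}\sum_{x}\pi(x)\,\mathfrak M(\omega|x)\,\mathcal E(x,a).$$

We never restrict the prior. We restrict the error function only through the list of its possible rows.

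**DEFINITION 4.2** (Equivalence). *A* menu *is a finite nonempty set $\mathbb F$ of functions $\mathbb A\to[0,1]$. Two sanitizers are $\tau$-*equivalent *for $\mathbb F$ if their Bayesian errors differ by at most $\tau$ for every prior and every $\mathcal E$ whose rows $\mathcal E(x,\cdot)$ all lie in $\mathbb F$.*

Write $k=|\mathbb A|$. Two menus are especially useful.

1. *All decision makers with at most $k$ actions.* Take all functions whose values are multiples of $1/\lceil1/\tau\rceil$, so that $\ln|\mathbb F|\le k\ln(2+1/\tau)$. Rounding any $\mathcal E$ down to this grid lowers each Bayesian error by at most $\tau$. Hence $\tau$-equivalence for this menu gives agreement within $2\tau$ for all error functions.

2. *All statistics with $b$-bit values.* Fix a $[0,1]$-valued penalty on pairs of $b$-bit strings. A single menu with $k,|\mathbb F|\le2^b$ covers the estimation of every function $\mathbb I\to\{0,1\}^b$ under that penalty. This includes reconstructing the whole dataset, when $b\ge\log_2K$.

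Menus can be combined by taking the disjoint union of their action sets and extending each function by the value 1.

From now on, fix a menu and $\tau\in(0,1)$, and set
$$\gamma=\frac{\epsilon\tau}{40},\qquad t=\left\lceil C\gamma^{-4}\ln^3(kK/\gamma)\,\ln(K|\mathbb F|)\right\rceil,\tag{1}$$
where $C$ is a sufficiently large absolute constant. Thus $t$ is polylogarithmic in $K$, $k$ and $|\mathbb F|$.

### 4.2 Usability

Let $\rho$ be a pseudometric on a set containing $\mathbb I$, with $\rho(x,x')\le1$ for neighbors. Examples are $d$ itself and the largest error over a workload of counting queries. The *face-value error* of a release $z$ is $\rho(x,z)$. We compare it with the error of the following estimators.

**DEFINITION 4.3.** *Let $G(\omega)\subseteq\mathbb I$ be nonempty sets with $\Pr[x\in G(\mathfrak M(x))]\ge1-\gamma$ for every $x$. A* restricted maximum likelihood estimator *is a function $\hat x$ such that $\hat x(\omega)$ maximizes $\mathfrak M(\omega|x)$ over $x\in G(\omega)$.*

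The choice $G(\omega)=\mathbb I$ gives ordinary maximum likelihood.

## 5. SYNTHETIC SANITIZERS THAT PRESERVE INFORMATION

### 5.1 The thinning theorem

The first result gives a condition under which one sanitizer can have both the information of $\mathfrak M$ and the face-value behavior of a post-processed version $\mathcal A\circ\mathfrak M$.

**THEOREM 5.1.** *Let $\mathfrak M$ be any sanitizer and $\hat x$ a restricted maximum likelihood estimator. Let $\mathcal A$ be a randomized map from the outputs of $\mathfrak M$ to a set $Z$ with $|Z|\le Kt$. Suppose that every $z\in Z$ has* load
$$\lambda(z):=\sum_\omega\mathcal A(z|\omega)\,\mathfrak M(\omega|\hat x(\omega))\le 1/t.\tag{2}$$
*For each $x$, fix at most $K$ subsets of $Z$. Then there is a sanitizer $\mathfrak M'$ with range in $Z$ such that:*

*(i) $\mathfrak M'$ and $\mathfrak M$ are $\tau$-equivalent for $\mathbb F$.*

*(ii) $|\Pr[\mathfrak M'(x)\in T]-\Pr[\mathcal A(\mathfrak M(x))\in T]|\le\tau$ for each $x$ and each set $T$ fixed for $x$.*

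*(iii) If $\mathfrak M$ is $\epsilon$-differentially private, so is $\mathfrak M'$.*

The proof is in Appendix A.

### 5.2 Privacy makes room for the information

The map $\mathcal A=\hat x$ always has load at most 1, because its load at $z$ is the probability of recovering $z$ on input $z$. We need to gain a further factor of $t$. Privacy supplies it: a private sanitizer cannot recover many nearby datasets reliably, so a slight perturbation of $\hat x$ spreads the load.

**DEFINITION 5.2.** *The domain has* room at radius $r$ *if there are an integer $r_1\le r$ and a partition $\mathbb I=\mathbb I_0\cup\mathbb I_1$ such that*
$$|B(z,r_1)|\ge2te^{r_1}\ \text{ for } z\in\mathbb I_1,\qquad |B(z,r)|\ge2t|\mathbb I_0|\ \text{ for } z\in\mathbb I_0.$$

The set $\mathbb I_0$, which may be empty, holds exceptional datasets around which balls grow slowly.

**THEOREM 5.3.** *Suppose $\mathbb I$ has room at radius $r$. Let $\mathfrak M$ be $\epsilon$-differentially private and let $\hat x$ be a restricted maximum likelihood estimator. Then there is a synthetic, $\epsilon$-differentially private sanitizer $\mathfrak M'$ that is $\tau$-equivalent to $\mathfrak M$ for $\mathbb F$ and satisfies, for all $x$ and $\alpha$,*
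$$\Pr[\rho(x,\mathfrak M'(x))\le\alpha+r]\ \ge\ \Pr[\rho(x,\hat x(\mathfrak M(x)))\le\alpha]-\tau.\tag{3}$$

*Moreover, suppose some estimator $g$ satisfies $\Pr[\rho(x,g(\mathfrak M(x)))\le R]\ge1-\gamma$ for all $x$. Then, in place of (3), one can require*
$$\Pr[\rho(x,\mathfrak M'(x))\le2R+r]\ge1-2\tau\quad\text{for all }x.$$

The proof is in Appendix B. The estimator $g$ may be randomized and need not output legal datasets.

### 5.3 Tables and sorted histograms

**THEOREM 5.4.**

*(i) The domain $U^n$ has room at every integer radius $r\ge1$ with $(n/er)^r\ge2t$. In particular, $r=O(1)$ suffices when $t\le n^{O(1)}$ and $n$ is large.*

*(ii) There is an $r=O(\log^2t\,\log^2N)$ such that $\mathbb P_N$ has room at radius $r$ whenever $r\le N$. In particular, $r=O(\log^4N)$ suffices when $t\le N^{O(1)}$ and $N$ is large.*

The proof is in Appendix C. By (1), $t$ is polynomial whenever $\ln K$, $\ln k$, $\ln|\mathbb F|$, $1/\epsilon$ and $1/\tau$ are. Applying Theorems 5.3 and 5.4 to the first menu of Section 4.1, with $\tau/2$ in place of $\tau$, gives the positive claims of the introduction.

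For example, let $\mathfrak M$ add geometric noise to each bucket of a sorted histogram. This is the integer form of the sanitizer in [14, 18], and maximum likelihood is the $\ell_1$ isotonic fit within $\mathbb P_N$. We obtain a sorted histogram that is essentially as accurate as that fit and, for the chosen menu, essentially as informative as the unsorted noisy counts. The overhead is small compared with the $\Omega(\sqrt N)$ worst-case $\ell_1$ error that privacy already imposes [20].

### 5.4 Discussion

**How an expert uses the release.** The sanitizer $\mathfrak M'$ has a fixed public codebook, chosen without seeing the data. It assigns an output $\omega_z$ of $\mathfrak M$ to each possible release $z$, apart from one fallback value. When $\hat x$ is ordinary maximum likelihood, the posterior given $z$ is exactly the posterior under $\mathfrak M$ given $\omega_z$, for every prior. Existing Bayesian procedures therefore apply after a table lookup. Privacy does not depend on keeping the codebook secret.

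**Other domains and sanitizers.** Without assuming room or privacy, take $Z=\mathbb I\times\{1,\dots,t\}$ and let $\mathcal A$ attach a uniformly random tag to $\hat x$. Then (2) holds. So for every sanitizer on a finite domain, a dataset together with $\lceil\log_2t\rceil$ extra bits is enough.

**Running time.** Adding noise to all two-way marginals is efficient, and it is accurate once $n$ is a sufficiently large polynomial in the number of attributes. An efficient version of Theorem 5.3 would then produce accurate private synthetic data for these marginals. If one-way functions exist, this is impossible [26].

## 6. LIMITS ON USABLE SANITIZERS

### 6.1 Post-processing loses information

The simplest decision maker must tell two equally likely datasets apart. The resulting Bayesian error is
$$\operatorname{err}(\mathfrak M;x,x')=\tfrac12\sum_\omega\min\{\mathfrak M(\omega|x),\mathfrak M(\omega|x')\}.$$

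**THEOREM 6.1.** *Let $\mathcal A$ be any randomized post-processing with finite range $Z$.*

*(i) Let $\mathbb I=U^n$ with $|U|\ge4n^2$, and let $\mathfrak M$ add independent geometric noise with parameter $\epsilon/2$ to the count of each element of $U$. Some $x,x'$ satisfy*
$$\operatorname{err}(\mathfrak M;x,x')\le e^{-\epsilon^2n/18},\qquad \operatorname{err}(\mathcal A\circ\mathfrak M;x,x')\ge\tfrac12-2\epsilon n\sqrt{\ln|Z|/|U|}.$$

*(ii) Let $\mathbb I=\mathbb P_N$, $\epsilon\le1/2$ and $N\ge1400\epsilon^{-5}$, and let $\mathfrak M$ add independent geometric noise with parameter $\epsilon$ to each bucket. Some $x,x'$ satisfy*
$$\operatorname{err}(\mathfrak M;x,x')\le0.01,\qquad \operatorname{err}(\mathcal A\circ\mathfrak M;x,x')\ge\tfrac12-O\!\left((\epsilon/N)^{1/4}\sqrt{\ln|Z|}\right).$$

The proof is in Appendix D.

Take $Z=\mathbb I$. In (i), with $|U|=n^4$ and fixed $\epsilon$, the error rises from $o(1)$ to $1/2-o(1)$. In (ii), it rises from $0.01$ to $1/2-O(\epsilon^{1/4})$. This applies to isotonic regression and to the posterior mean of [18] once they are rounded into $\mathbb P_N$. In both settings, thinning preserves all of these tests to within $\tau$ when the data are large.

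### 6.2 The factor 2 is optimal

**THEOREM 6.2.** *Fix $\epsilon$. Let $\mathfrak M$ flip each bit of $x\in\{0,1\}^n$ independently with probability $1/(1+e^\epsilon)$, and let $R=\lfloor\sqrt n\rfloor$. For large $n$ there is a metric $\rho\le d$ with the following properties.*

*(i) An estimator with legal outputs always has error at most $R$.*

*(ii) Suppose $\mathfrak M'$ is synthetic and $\epsilon$-differentially private, and $\Pr[\rho(x,\mathfrak M'(x))<2R]\ge0.99$ for all $x$. Then some decision maker with two actions has $\mathcal L(\mathfrak M)\le0.01$ and $\mathcal L(\mathfrak M')\ge0.49$.*

The proof is in Appendix E. For this metric the tradeoff is abrupt. At face-value error $2R+O(1)$, all two-action problems can be preserved. Below $2R$, one of them is almost entirely lost.

### 6.3 The number of actions matters

Let $\mathbb I=\{1,\dots,K\}$ with $K$ even and all pairs neighbors. Put $\theta=\tanh(\epsilon/2)$ and $k=\binom K{K/2}$. Let $\mathfrak M$ output each vector $\omega\in\{\pm1\}^K$ of sum zero with probability $(1+\theta\omega_x)/k$. This sanitizer is $\epsilon$-differentially private. Write $H$ for the binary entropy function.

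**THEOREM 6.3.** *Let $0<\zeta<1/2$. If $\mathfrak M'$ is $\epsilon$-differentially private and has at most $(\zeta/8)\,k\,2^{-H(\zeta)K}$ outputs, then some decision maker with at most $k$ actions has $\mathcal L(\mathfrak M')\ge\mathcal L(\mathfrak M)+\theta\zeta/8$.*

The proof is in Appendix F.

The threshold is $k^{1-H(\zeta)-o(1)}$ outputs. For fixed $\epsilon$ and $\tau$, the tagged construction of Section 5.4 uses $k^{1+o(1)}$, so its exponent is optimal as $\tau\to0$. Applying $\mathfrak M$ to the first row of a table over a sufficiently large universe also shows that no private synthetic sanitizer can serve all decision makers with arbitrarily small loss.

## 7. CONCLUSIONS

For tables and sorted histograms, and for decision problems of bounded complexity, requiring a legal and accurate dataset costs almost no information and no privacy. Reaching that dataset by post-processing a sanitizer chosen in advance can cost almost all the information in some test. The two-stage design should therefore be distinguished from the usability requirement that it is meant to satisfy. The main remaining task is to find structured sanitizers that can be thinned efficiently.

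## APPENDIX

## A. PROOF OF THEOREM 5.1

We use the following form of Bernstein's inequality. If $V$ is a sum of independent variables in $[0,b]$, $\mu\ge\mathbf EV$, and $0<\delta\le1$, then
$$\Pr[|V-\mathbf EV|>\delta\mu]\le2\exp\left(-\delta^2\mu/(3b)\right).\tag{4}$$

A union bound over a net of priors would require $t$ of order $K$, which is far too large. The next lemma avoids this. Outputs that contribute much to the Bayesian error need only a coarse description of the prior. Outputs that contribute little need a finer description, but their sum is more concentrated.

**LEMMA A.1.** *Let $u_1,\dots,u_m$, with $m\le Kt$, be independent random vectors in $[0,1]^{\mathbb I}$ such that $\frac1t\sum_i\mathbf Eu_i(x)\le1$ for every $x$. With probability at least $3/4$, the following holds for all priors $\pi$ and all $\mathcal E$ with rows in $\mathbb F$:*
$$\Big|\frac1t\sum_i\big(f(u_i)-\mathbf Ef(u_i)\big)\Big|\le28\gamma,\qquad\text{where } f(u)=\min_a\sum_x\pi(x)u(x)\mathcal E(x,a).$$

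PROOF. Let $\hat\nu$ be the measure that puts mass $1/t$ on each $u_i$, and let $\nu=\mathbf E\hat\nu$. Each has total mass at most $K$. Set
$$J=\lceil\log_2(K/\gamma)\rceil,\qquad s=\lceil3\gamma^{-2}\ln(2kK/\gamma)\rceil.$$
For $0\le j<J$, define the layer
$$c_j(v)=\min(v,2^{-j})-\min(v,2^{-j-1}).$$
For $v\in[0,1]$,
$$0\le v-\sum_jc_j(v)\le\gamma/K.\tag{5}$$

**Part 1: A finite family for each layer.** Let $\mathcal H_j$ consist of the functions
$$h(u)=\min_a\frac1{2^js}\sum_{l=1}^{2^js}u(x_l)e_l(a),\qquad (x_l,e_l)\in\mathbb I\times\mathbb F.$$
There are at most $(K|\mathbb F|)^{2^js}$ of them. Each satisfies $\int c_j(h)\,d\nu\le\int h\,d\nu\le1$. The summands of $\int c_j(h)\,d\hat\nu$ lie in $[0,2^{-j}/t]$. By (4), the inequality
$$\Big|\int c_j(h)\,d(\hat\nu-\nu)\Big|\le\gamma/J\tag{6}$$
fails with probability at most $2\exp(-2^j\gamma^2t/(3J^2))$.

By (1), $\gamma^2t/(3J^2)\ge s\ln(K|\mathbb F|)+4$. Hence (6) holds for all $j$ and all $h\in\mathcal H_j$, except with probability $\sum_j2e^{-4\cdot2^j}<1/8$. Also by (4), $\int u(x)\,d\hat\nu\le2$ for all $x$, except with probability $2Ke^{-t/3}\le1/8$. Fix an outcome for which both statements hold.

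**Part 2: Approximating one layer of $f$.** Fix $\pi$, $\mathcal E$ and $j$. Draw $x_1,\dots,x_{2^js}$ independently from $\pi$ and put $e_l=\mathcal E(x_l,\cdot)$. This gives a random $h\in\mathcal H_j$.

Fix $u$. Let $\mu_a=\sum_x\pi(x)u(x)\mathcal E(x,a)$, and let $\hat\mu_a$ be the corresponding sample mean. By (4) and the choice of $s$, with probability at least $1-\gamma/K$,
$$|\hat\mu_a-\mu_a|\le\gamma\max(\mu_a,2^{-j})\quad\text{for all }a.$$
On this event, $|\min(\hat\mu_a,2^{-j})-\min(\mu_a,2^{-j})|\le\gamma2^{-j}$ for all $a$. Minimizing over $a$ gives
$$|\min(h(u),2^{-j})-\min(f(u),2^{-j})|\le\gamma2^{-j}.$$
Since $c_j(v)=(\min(v,2^{-j})-2^{-j-1})_+$, the values $c_j(h(u))$ and $c_j(f(u))$ then differ by at most $\gamma2^{-j}$. Both vanish if $f(u)\le2^{-j-2}$, because $\gamma\le1/4$. Off the event, they differ by at most $2^{-j-1}$. Therefore
$$\mathbf E_h|c_j(h(u))-c_j(f(u))|\le\gamma2^{-j}\,\mathbf 1[2^{-j}<4f(u)]+2^{-j-1}\gamma/K.$$
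Integrate over $u$ with respect to $\hat\nu+\nu$, and choose $h_j\in\mathcal H_j$ that does no worse than the average.

**Part 3: Adding the layers.** We have $\sum_j2^{-j}\mathbf 1[2^{-j}<4f]\le8f$ and $\int f\,d(\hat\nu+\nu)\le3$. Thus
$$\sum_j\int|c_j(h_j)-c_j(f)|\,d(\hat\nu+\nu)\le24\gamma+2\gamma.$$
Inequality (6), summed over $j$, contributes another $\gamma$, and so does the remainder in (5). Hence $|\int f\,d(\hat\nu-\nu)|\le28\gamma$. ∎

PROOF OF THE THEOREM. The formula for $\mathcal L$ makes sense for any nonnegative kernel. If $P\le Q$ entrywise and $\sum_\omega(Q-P)(\omega|x)\le\delta$ for all $x$, then
$$0\le\mathcal L(Q)-\mathcal L(P)\le\delta.\tag{7}$$

**Capping.** Put $c(\omega)=\mathfrak M(\omega|\hat x(\omega))$ and $\overline{\mathfrak M}(\omega|x)=\min\{\mathfrak M(\omega|x),c(\omega)\}$. Capping has no effect when $x\in G(\omega)$, so $\sum_\omega\overline{\mathfrak M}(\omega|x)\in[1-\gamma,1]$.

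**The codebook.** Independently for each $z\in Z$, set $\omega_z=\omega$ with probability $t\,\mathcal A(z|\omega)c(\omega)$. By (2), these probabilities sum to at most one. With the remaining probability, leave $\omega_z$ undefined. Let
$$u_z(x)=\overline{\mathfrak M}(\omega_z|x)/c(\omega_z),$$
with $u_z=0$ if $\omega_z$ is undefined, and put $W(z|x)=u_z(x)/t$. Then
$$\mathbf EW(z|x)=\sum_\omega\mathcal A(z|\omega)\overline{\mathfrak M}(\omega|x),$$
so Lemma A.1 applies. Since $f$ is positively homogeneous,
$$\frac1t\sum_zf(u_z)=\mathcal L(W),\qquad\frac1t\sum_z\mathbf Ef(u_z)=\mathcal L(\overline{\mathfrak M}).$$
Thus, with probability at least $3/4$, $|\mathcal L(W)-\mathcal L(\overline{\mathfrak M})|\le28\gamma$ for all decision makers using the menu.

By (4), except with probability $2K(K+1)e^{-\gamma^2t/3}\le1/4$, we also have
$$|W(T|x)-\mathbf EW(T|x)|\le\gamma$$
for every $x$, for $T=Z$ and for each set $T$ fixed for $x$. Fix a codebook with both properties. In particular, $W(Z|x)\in[1-2\gamma,1+\gamma]$.

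**Normalizing.** Let $\eta=4\gamma/\epsilon=\tau/10$ and
$$q(x)=1-(1-\eta)W(Z|x)\in[\eta-\gamma,\ \eta+2\gamma].$$
Choose any fallback $z_0\in Z$ and define the sanitizer
$$\mathfrak M'(z|x)=(1-\eta)W(z|x)+q(x)\mathbf 1[z=z_0].$$

Both $\mathfrak M'$ and $W$ dominate $(1-\eta)W$, with excess mass at most $\eta+2\gamma$ for each $x$. By (7),
$$|\mathcal L(\mathfrak M')-\mathcal L(\mathfrak M)|\le(\eta+2\gamma)+28\gamma+\gamma\le\tau.$$
This proves (i). The same three comparisons bound the difference in (ii) by $(\eta+2\gamma)+\gamma+\gamma\le\tau$.

For (iii), call a nonnegative function of $x$ *private* if its values at neighbors are within a factor $e^\epsilon$. This property survives scaling, addition, and taking the minimum with a constant. Hence each $W(z|\cdot)$ is private. So is $q$, because any two of its values have ratio at most $1+3\gamma/(\eta-\gamma)\le1+\epsilon$. Therefore every $\mathfrak M'(z|\cdot)$ is private. ∎

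## B. PROOF OF THEOREM 5.3

Let $\lambda_0(y)=\Pr[\hat x(\mathfrak M(y))=y]\le1$. For every $z$, applying privacy along shortest paths gives
$$\sum_{y\in B(z,r_1)}\lambda_0(y)\le e^{\epsilon r_1}\sum_y\Pr[\hat x(\mathfrak M(z))=y]\le e^{r_1}.$$

Let $\mathcal A$ compute $y=\hat x(\omega)$. It then outputs a uniform element of $B(y,r_1)$ if $y\in\mathbb I_1$, and a uniform element of $B(y,r)$ if $y\in\mathbb I_0$. Its load satisfies
$$\lambda(z)\le\sum_{y\in\mathbb I_1\cap B(z,r_1)}\frac{\lambda_0(y)}{2te^{r_1}}+\sum_{y\in\mathbb I_0}\frac{\lambda_0(y)}{2t|\mathbb I_0|}\le\frac1t.$$
Apply Theorem 5.1 with $Z=\mathbb I$, fixing for each $x$ the at most $K$ distinct closed $\rho$-balls in $\mathbb I$ around $x$. Since $\rho(\hat x(\omega),\mathcal A(\omega))\le r$, part (ii) of that theorem gives (3).

For the last claim we may assume that $g$ is deterministic. Otherwise, append the set $\{x\in\mathbb I:\rho(x,g(\omega))\le R\}$ to the output, which changes neither privacy nor any Bayesian error. Take $G(\omega)$ to be this set, or $\mathbb I$ if it is empty. With probability at least $1-\gamma$, both $x$ and $\hat x(\omega)$ are within $R$ of $g(\omega)$. Now use (3) with $\alpha=2R$. ∎

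## C. PROOF OF THEOREM 5.4

**(i)** Take $\mathbb I_0=\emptyset$ and $r_1=r$. Then $|B(z,r)|\ge\binom nr\ge(n/r)^r\ge2te^r$.

**(ii)** Set
$$r_1=\lceil\ln2t\rceil,\qquad h=8r_1,\qquad w=\left\lceil\log_2\!\big(2t(N+1)^{2h}\big)\right\rceil,\qquad r=2w^2.$$

Let $\mathbb I_1$ contain the histograms with at least $h$ distinct positive values. For such a histogram, choose $r_1$ of these values and decrement the last occurrence of each. The result is sorted, and different choices give different results. Hence
$$|B(z,r_1)|\ge\binom h{r_1}\ge8^{r_1}\ge2te^{r_1}.$$

A histogram in the complement $\mathbb I_0$ is specified by fewer than $h$ pairs of a value and a multiplicity. Thus $|\mathbb I_0|\le(N+1)^{2h}$.

Given $z\in\mathbb I_0$, remove $w^2$ records from its tail, or all of its records if it has fewer. Since $w^2\le N$, the remaining sum is at most $N-w^2$. For any $S\subseteq\{1,\dots,w\}$, insert one bucket of each size in $S$. This adds at most $w^2$ records and lowers no entry of the sorted sequence. We obtain $2^w\ge2t|\mathbb I_0|$ distinct members of $\mathbb P_N$ within distance $2w^2$ of $z$. ∎

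## D. PROOF OF THEOREM 6.1

**LEMMA D.1.** *Let $\xi_1,\dots,\xi_m$ be martingale differences with $|\xi_i|\le\kappa$. Let $V$ be any random variable on the same space, with values in a finite set $Z$. Then*
$$\sum_i\mathbf E\big[\mathbf E[\xi_i|V]^2\big]\le2\kappa^2\ln|Z|.$$

PROOF. Let $v_z=\mathbf E[\xi|V=z]$. By Jensen's inequality and the Azuma–Hoeffding moment bound, every vector $y$ satisfies
$$\Pr[V=z]\,e^{\langle y,v_z\rangle}\le\mathbf Ee^{\langle y,\xi\rangle}\le e^{\kappa^2\|y\|^2/2}.$$
Taking $y=v_z/\kappa^2$ gives $\|v_z\|^2\le2\kappa^2\ln(1/\Pr[V=z])$. Now average over $z$. ∎

Shifting geometric noise with parameter $\theta\le1$ by one gives likelihood ratios $e^{\pm\theta}$. The two distributions $p,p'$ have affinity
$$\sum_j\sqrt{p(j)p'(j)}=1/\cosh(\theta/2)\le e^{-\theta^2/9}.$$
Affinities multiply over independent coordinates. So if two count vectors differ by one in each of $q$ coordinates, then
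$$\operatorname{err}(\mathfrak M;x,x')\le\tfrac12e^{-q\theta^2/9}.\tag{8}$$
Below, $V$ is the output of $\mathcal A$. We use the identity $\operatorname{err}=(1-\mathrm{TV})/2$, where TV is total variation distance.

**Proof of (i).** Fix any count vector. For $u\in U$, let $1+\xi_u$ be the likelihood ratio for adding a row $u$. The $\xi_u$ are independent, have mean zero, and satisfy $|\xi_u|\le e^{\epsilon/2}-1\le\epsilon$. Adding $u$ moves the law of $V$ by $\frac12\mathbf E|\mathbf E[\xi_u|V]|$ in total variation. By Lemma D.1 and Cauchy–Schwarz, the average of this quantity over $u$ is at most $\frac\epsilon2\sqrt{2\ln|Z|/|U|}$.

Build independent uniform tables $x,x'$ from the zero count vector, one row at a time. The expected distance between their laws of $V$ is at most $\epsilon n\sqrt{2\ln|Z|/|U|}$. All $2n$ rows are distinct with probability at least $1/2$. Hence some pair with distinct rows has at most twice this distance. For that pair, apply (8) with $q=2n$ and $\theta=\epsilon/2$.

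**Proof of (ii).** Let
$$w=2\lfloor1/(2\epsilon)\rfloor,\qquad m=\lfloor\sqrt{N/w}\rfloor,\qquad q=\lceil36/\epsilon^2\rceil.$$
Then $1/(2\epsilon)\le w\le1/\epsilon$, $m\ge q$, and $mw=\Omega(\sqrt{N/\epsilon})$.

For $s\in\{0,\dots,w-1\}^m$, define $x(s)\in\mathbb P_N$ using $m$ consecutive windows of $w$ buckets. In window $\ell$, the first $s_\ell$ buckets equal $m-\ell+1$ and the others equal $m-\ell$. All later buckets are zero. Let $\Phi(s)$ be the unit vector with entries $\sqrt{\Pr[V=z]}$ on input $x(s)$.

Fix $s$, and let $s^{\ell,i}$ be $s$ with coordinate $\ell$ set to $i$. Let $L_{\ell,i}$ be the likelihood ratio of $\mathfrak M(x(s^{\ell,i}))$ to $\mathfrak M(x(s))$. Under input $x(s)$, it is a product of fewer than $w$ independent mean-one factors with values $e^{\pm\epsilon}$. Hence $L_{\ell,i}\in[1/e,e]$.

List the differences $\xi_{\ell,i}=L_{\ell,i+1}-L_{\ell,i}$ window by window, going first upward and then downward from $s_\ell$. Each involves exactly one new bucket. They are therefore martingale differences, bounded by $e(e^\epsilon-1)\le4\epsilon$.

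Using $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/(4\min(p,p'))$ and $L_{\ell,i}\ge1/e$, Lemma D.1 gives
$$\sum_{\ell,i}\|\Phi(s^{\ell,i+1})-\Phi(s^{\ell,i})\|^2\le\frac e4\sum_{\ell,i}\mathbf E\big[\mathbf E[\xi_{\ell,i}|V]^2\big]\le32\epsilon^2\ln|Z|.$$

Let $\sigma_\ell$ exchange the values $2i$ and $2i+1$ in coordinate $\ell$, for every $i$. Averaging over uniform $s$ yields
$$\sum_\ell\mathbf E\|\Phi(s)-\Phi(\sigma_\ell s)\|^2\le64\epsilon^2\ln|Z|/w.$$
Let $\Lambda$ index the $q$ smallest terms, and put $\sigma=\prod_{\ell\in\Lambda}\sigma_\ell$. Enflo's inequality states that
$$\mathbf E\|\Phi(s)-\Phi(\sigma s)\|^2\le\sum_{\ell\in\Lambda}\mathbf E\|\Phi(s)-\Phi(\sigma_\ell s)\|^2.$$
To see this, expand $\Phi$ in Fourier series on each orbit of the maps $\sigma_\ell$, $\ell\in\Lambda$. The two sides become $4\sum_{|S|\text{ odd}}\|\hat\Phi(S)\|^2$ and $4\sum_S|S|\,\|\hat\Phi(S)\|^2$.

Hence some $s$ satisfies
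$$\|\Phi(s)-\Phi(\sigma s)\|^2\le\frac{64q\epsilon^2\ln|Z|}{mw}=O\big(\sqrt{\epsilon/N}\,\ln|Z|\big).$$
By Cauchy–Schwarz, the total variation distance is at most $\|\Phi(s)-\Phi(\sigma s)\|$. Finally, $x(s)$ and $x(\sigma s)$ differ by one in $q$ buckets, so (8) bounds their error under $\mathfrak M$ by $e^{-4}/2<0.01$. ∎

## E. PROOF OF THEOREM 6.2

Let $|x|$ denote Hamming weight, and put
$$\phi(x)=\min(|x|,R),\qquad\rho(x,x')=\min\{d(x,x'),\ \phi(x)+\phi(x')\}.$$
This is a metric because $\phi$ is 1-Lipschitz and vanishes only at $0^n$. The constant estimator $0^n$ has error $\phi(x)\le R$, which proves (i).

For (ii), let $x$ be uniform and $z=\mathfrak M'(x)$. Privacy gives
$$\sum_{x'}\mathfrak M'(z|x')\ge(1+e^{-\epsilon})^n\,\mathfrak M'(z|x),$$
so every posterior probability is at most $(1+e^{-\epsilon})^{-n}$. A ball of radius $2R$ has $e^{o(n)}$ elements, so $\Pr[d(x,z)<2R]=o(1)$. Also $\phi(x)=R$ with probability $1-o(1)$. The accuracy assumption therefore forces $z$ into $Z_0=\{z:|z|<R\}$ with probability at least $0.99-o(1)$. Note that $|Z_0|=e^{o(n)}$.

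Let $\beta=1/\cosh(\epsilon/2)$ and $m=\lceil(2/(1+\beta))^{n/2}\rceil$. Draw two lists $x_1,\dots,x_m$ and $x'_1,\dots,x'_m$ independently and uniformly. They are disjoint with probability $1-o(1)$, since $m^22^{-n}\to0$. Consider the decision maker whose prior is uniform on the $2m$ entries and who must name the list, with error 1 for a wrong answer.

The affinity of $\mathfrak M(x)$ and $\mathfrak M(x')$ is $\beta^{d(x,x')}$. Since $\min(\sum_ia_i,\sum_jb_j)\le\sum_{i,j}\min(a_i,b_j)$ for nonnegative terms,
$$\mathcal L(\mathfrak M)\le\frac1{2m}\sum_{i,j}\beta^{d(x_i,x'_j)}.$$
The right side has expectation $\frac m2\big(\frac{1+\beta}2\big)^n=o(1)$.

Under $\mathfrak M'$, let $P$ and $P'$ be the average output laws of the two lists, and let $\bar P$ be their common expectation. The variance of $P(z)$ is at most $\bar P(z)/m$, so
$$\mathbf E\sum_{z\in Z_0}|P(z)-\bar P(z)|\le\sqrt{|Z_0|/m}=o(1).$$
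The same holds for $P'$. With probability $1-o(1)$, therefore,
$$\mathcal L(\mathfrak M')=\tfrac12\sum_z\min\{P(z),P'(z)\}\ge\tfrac12\bar P(Z_0)-o(1)\ge0.495-o(1).$$
For large $n$, some pair of disjoint lists satisfies both required bounds. ∎

## F. PROOF OF THEOREM 6.3

Use the uniform prior. Actions will be sign vectors $a$ of sum zero, with $\mathcal E(x,a)=(1-a_x)/2$. If $p$ denotes the posterior, then $\mathcal L=\frac12-\frac12\mathbf E\max_a\langle a,p\rangle$.

By privacy, the posterior after an output $z$ of $\mathfrak M'$ has the form
$$p_z(x)=\frac{1+\theta v_z(x)}{K(1+\theta\bar v_z)},$$
where $v_z\in[-1,1]^K$ has average $\bar v_z$. Let $\Delta=\|a-v_z\|_1/K\in[0,2]$. Then $\langle a,v_z\rangle/K=1-\Delta$ and $|\bar v_z|\le\Delta$. For $\Delta\le1$, since $\theta<1/2$,
$$\langle a,p_z\rangle\le\theta\,\frac{1-\Delta}{1-\theta\Delta}\le\theta(1-\Delta/2).$$
The final bound also holds for $\Delta>1$, where the left side is negative.

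Let $\mathbb A$ consist of the sum-zero sign vectors at Hamming distance more than $\zeta K$ from $\operatorname{sign}(v_z)$ for every $z$, with $\operatorname{sign}(0)=1$. Each output excludes at most $2^{H(\zeta)K}$ vectors. So $\mathbb A$ contains at least a fraction $1-\zeta/8$ of the $k$ candidates.

Every $a\in\mathbb A$ has $\Delta\ge\zeta$ for every $z$. Under $\mathfrak M'$, it follows that
$$\mathbf E\max_a\langle a,p\rangle\le\theta(1-\zeta/2).$$
Under $\mathfrak M$, the output $\omega$ is uniform and $\langle a,p\rangle=\theta\langle a,\omega\rangle/K$. The maximum equals $\theta$ when $\omega\in\mathbb A$ and is always at least $-\theta$. Its expectation is thus at least $\theta(1-\zeta/4)$. The two Bayesian errors differ by at least $\theta\zeta/8$, as claimed. ∎
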